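# The Gridge Algorithm Saturates on the Square and the Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the pure greedy algorithm over all ridge functions (the gridge algorithm) in $L^2$ with Lebesgue measure. The domain is a cube of dimension $d\ge2$ or a centrally symmetric convex polygon. For every $\varepsilon>0$ and every large $N$ we construct a polynomial of degree at most $N^\varepsilon$, depending on $N$, whose relative error after $N$ steps is at least $N^{-1/2-\varepsilon}$. Hence the worst-case error on the unit ball of $C^r$ is at least $N^{-1/2-\varepsilon}$ for large $N$, however large $r$ is. On the Euclidean ball the same algorithm attains the optimal order $N^{-r/(d-1)}$.

## Introduction

We prove that greedy ridge approximation on the square and on the cube has a worst-case speed limit which no finite order of smoothness removes. For every $r$ and $\varepsilon>0$, the largest error over the unit ball of $C^r$ after $N$ steps is at least $N^{-1/2-\varepsilon}$ when $N$ is large. Best approximation by $N$ ridge functions has order $N^{-r/(d-1)}$ (see [10]), so the algorithm is not order-optimal for any $r>(d-1)/2$.

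The algorithm is the projection pursuit regression of Friedman and Stuetzle [4], without backfitting. Jones [5] proved that it converges. Its efficiency on smooth functions was studied in two symmetric settings, under the assumption that the best polynomial approximations satisfy $E_k(f)=O(k^{-r})$. On the ball, Maiorov, Oskolkov and Temlyakov [11] obtained the optimal rate $N^{-r/(d-1)}$ for every $r$. For the Gaussian weight in the plane, Kozarev [7] obtained $\log^{-r}N$. Both proofs use the fact that a greedy step does not increase any $E_k$.

For other domains, the bounds known to us come from the theory of general dictionaries. They give $O(N^{-0.18})$ for sufficiently smooth functions (DeVore and Temlyakov [3], improved by Sil'nichenko [12]). That theory is essentially sharp (Livshitz and Temlyakov [8], Klusowski and Siegel [6]), but the slow examples use dictionaries built for the purpose. They do not tell whether ridge functions on an ordinary domain behave as they do on the ball.

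Our starting point is the factor $2^n$ in Lemma 4 of [7]. It comes from polynomials whose correlation with every ridge function is exponentially small. A polygon carries functions with the same defect near each corner, at very small scales. A smooth function contains almost nothing at those scales. We show that the algorithm itself can create such a component during its first $(\log N)^{O(1)}$ steps, and then cannot remove it in $N$ steps.

Two tools are borrowed. We analyze a sequence of equally spaced projections by Fourier modes, as Brandt [2] does for Gauss–Seidel relaxation. We also move a vector with little loss by many nearby projections, as in the quantum Zeno effect [1].

## Preliminaries

Let $\Omega\subset\mathbf R^d$ be a convex body. Denote by $\Pi_\theta$ the orthogonal projection of $L^2(\Omega)$ onto the ridge functions $w(\mathbf x\cdot\theta)$. It averages over the sections orthogonal to $\theta$, and it is strongly continuous in $\theta$. Put
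$$\|f\|_D=\max_{|\theta|=1}\|\Pi_\theta f\|.$$
For real $f$, the gridge algorithm sets $f_0=f$ and
$$f_j=f_{j-1}-\Pi_{\theta_j}f_{j-1},\qquad\text{where }\ \|\Pi_{\theta_j}f_{j-1}\|=\|f_{j-1}\|_D .$$
The approximant is $G_N(f)=f-f_N$. Each admissible choice of maximizers is called a *branch*.

Let $h_j=(I-\Pi_{\theta_j})h_{j-1}$, with arbitrary directions. The squared norms of the increments have sum at most $\|h_0\|^2$. By the Cauchy–Schwarz inequality, for every $z$,
$$|\langle h_0-h_k,z\rangle|\le\sqrt k\,\|h_0\|\,\|z\|_D .\tag{1}$$

Higher dimensions reduce to the plane. Suppose $\Omega=\Omega_0\times[0,1]^{d-2}$ and $f$ depends only on the first two variables. Given $\theta$, choose a planar unit vector $\theta'$ of which the first two coordinates of $\theta$ form a multiple. Conditioning on $\mathbf x\cdot\theta'$ and the last $d-2$ variables gives $\Pi_\theta f=\Pi_\theta\Pi_{\theta'}f$. If $\theta$ is a maximizer, this forces $\Pi_\theta f=\Pi_{\theta'}f$. Thus every branch for $f$ is a planar branch.

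## Fourier–Mellin Analysis in the Quadrant

Let $Q=(0,\infty)^2$ and $T(\rho)=\{(x,y)\in Q:x+y<\rho\}$. For $u\in\mathbf R$ and $\phi\in L^2(\mathbf R)$ put
$$t_u=e^ux+e^{-u}y,\qquad W_u\phi=t_u^{-1}\phi(\log t_u).$$
Let $P_u$ be the orthogonal projection of $L^2(Q)$ onto the functions of $t_u$. For a Schwartz function
$$a(u,\tau)=\iint\hat a(\xi,s)e^{i(\xi u+s\tau)}\,d\xi\,ds$$
we write $Wa=\int W_u\,a(u,\cdot)\,du$. Finally, let $H_M$ be the closed span of all $W_u\phi$ with $\operatorname{supp}\hat\phi\subset[-M,M]$.

The following lemma is proved in the appendix.

**Lemma 1.** *(i) $W_u$ is an isometry and $P_u=W_uW_u^*$. For $\Delta=u-v\neq0$, the operator $W_v^*W_u$ is a convolution with a kernel supported in $[-|\Delta|,|\Delta|]$. Its Fourier multiplier is*
$$\kappa(\Delta,s)=\frac{\sin s\Delta}{s\sinh\Delta},\qquad \kappa(0,s):=1.$$

*(ii) $H_M$ is invariant under every $P_u$. On $H_M$ we have $\|\partial_u^kP_u\|\le C_kM^k$ for $M\ge1$.*

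*(iii) Put*
$$\Gamma(\xi,s)=\frac{\pi}{2s}\Big(\tanh\frac{\pi(s+\xi)}2+\tanh\frac{\pi(s-\xi)}2\Big).$$
*The function $(v,\tau)\mapsto (W_v^*Wa)(\tau)$ has Fourier transform $\Gamma\hat a$, and $\|Wa\|^2=4\pi^2\iint\Gamma|\hat a|^2$. For $s\ge1$,*
$$\Gamma(\xi,s)\asymp s^{-1}e^{-\pi(|\xi|-s)_+}.\tag{2}$$

*(iv) For $0<h\le1$ put $B(\xi,s)=h\sum_{j\ge0}\kappa(jh,s)e^{-ijh\xi}$. For real arguments,*
$$2\operatorname{Re}B=h+\sum_{l\in\mathbf Z}\Gamma(\xi+2\pi l/h,s).\tag{3}$$
*For complex arguments, let $\varrho$ be the distance from the pair $\operatorname{Re}(s\pm\xi)$ to $(2\pi/h)\mathbf Z$. The function $sB$ continues holomorphically to $\varrho>0$, and $|\nabla(sB)|\le C/\varrho$ for $\varrho\ge1$. If also $0<\operatorname{Re}(s\pm\xi)<2\pi/h$, then*
$$sB=\frac12\Big(\pi+hs-i\log\frac{\sin(h(s+\xi)/2)}{\sin(h(s-\xi)/2)}\Big)+O(1/\varrho).\tag{4}$$

The exponential decay in (2) plays the role of the factor $2^{-n}$ in [7].

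**Theorem 1.** *Let $\Omega=\Omega_0\times[0,1]^{d-2}$, where $d\ge2$ and $\Omega_0$ is a centrally symmetric convex polygon with nonempty interior. Let $0<\varepsilon<1$.*

*(a) For every sufficiently large $N$ there is a real polynomial $f\ne0$ in the first two variables, of degree at most $N^\varepsilon$, such that on every branch*
$$\|f-G_N(f)\|\ge N^{-1/2-\varepsilon}\|f\| .$$

*(b) For every integer $r\ge1$ and every sufficiently large $N$ there is $f$ with $\|f\|_{C^r(\Omega)}\le1$ such that on every branch*
$$\|f-G_N(f)\|\ge N^{-1/2-\varepsilon}.$$

**Remark.** The polynomial in (a) is exactly a sum of at most $N^\varepsilon+1$ ridge functions [9]. It depends on $N$, and we do not claim one function that is slow for infinitely many $N$. For large $r$, the exponent of the worst-case rate on $C^r$ lies between $0.18$ and $1/2$. Its exact value remains open.

The proof has two parts. Lemmas 2–5 are linear. They give a short list of directions that turns a smooth function into one concentrated at the corner and almost orthogonal to all ridge functions. Lemmas 6 and 7 force the greedy rule to follow this list. Central symmetry keeps the two tasks apart: the odd part of $f$ is transformed, while the even part selects the directions.

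**Proof**

Put $\gamma=\varepsilon/100$ and
$$n=\log N,\quad U=\gamma^2n,\quad S=n^3,\quad R=n^{2/3},\quad M=N^\gamma,\quad \rho_0=e^{-5U}.$$
Constants may depend on $\gamma$ and $\Omega$. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

A *packet* with frequency $\xi_0$ and centre $\mathbf c=(u_0,\tau_0)$ is a function $a$ of the form
$$\hat a(\xi_0+\zeta_1,S+\zeta_2)=\sigma(\zeta)\,e^{-i\mathbf c\cdot\zeta-\zeta_1^2-\zeta_2^2}\,\chi(\zeta_1/R)\chi(\zeta_2/R).$$
We require $0\le u_0\le U$. The symbol $\sigma$ must be holomorphic and bounded by a constant on the polydisc $\mathbf D=\{|\zeta_1|,|\zeta_2|<3R\}$. The packet has *amplitude* $A$ if $\sigma=A(1+o(1))$ uniformly on $\mathbf D$. We also call $Wa$ a packet.

**Lemma 2.** *Every packet satisfies $|a(\mathbf c+\mathbf y)|\le Ce^{-R^2/2}|\mathbf y|^{-4}$ for $|\mathbf y|_\infty\ge U$.*

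*Proof.* Say $y_1=|\mathbf y|_\infty$; the other cases are symmetric. Integrate by parts four times in $\zeta_1$. The part $|\zeta_1|\ge R$ contributes $O(R^Ce^{-R^2}y_1^{-4})$. Replace $[-R,R]$ by the other three sides of the rectangle of height $R/2$ above it. The modulus of $e^{iy_1\zeta_1-\zeta_1^2}$ is at most $e^{-3R^2/4}$ on the vertical sides and at most $e^{R^2/4-UR/2}$ on the top. Since $U/R\to\infty$, the bound follows. ∎

The factor $e^{-R^2/2}$ is negligible. Also $x+y\le e^{|u|}t_u$ on $Q$. Consequently $Wa$ has negligible norm outside $T(e^{\tau_0+3U})$. The same holds for every partial sum of $h\sum_jW_{u_j}a(u_j,\cdot)$ over a lattice of step $h\le1$. The terms with $|u_j|>2U$ have negligible total norm.

An *increasing sweep* with step $h$ and offset $o$ applies $I-P_u$ at the points of $(o+h\mathbf Z)\cap[-2U,2U]$ in increasing order. A *decreasing sweep* uses the opposite order.

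**Lemma 3.** *Let $a$ be a packet. Suppose that $\Gamma/B$ is holomorphic and bounded by a constant on $(\xi_0,S)+\mathbf D$, and define the packet $c$ by $\hat c=\Gamma\hat a/B$. Up to a negligible error, an increasing sweep takes $Wa$ to*
$$Wa-\sum_{l\in\mathbf Z}W\big(e^{2\pi il(u-o)/h}c\big).\tag{5}$$
*All intermediate residuals are negligible outside $T(e^{\tau_0+3U})$. For a decreasing sweep the same holds with $B(-\xi,s)$ in place of $B(\xi,s)$.*

*Proof.* Put $u_j=o+jh$ and
$$r_j=Wa-h\sum_{i\le j}W_{u_i}c(u_i,\cdot).$$
By Lemma 1, the identity $B\hat c=\Gamma\hat a$ says that $W_{u_j}^*r_j=0$ for all $j$. Since $r_j-r_{j-1}$ is a function of $t_{u_j}$, we get $r_j=(I-P_{u_j})r_{j-1}$. The limit as $j\to-\infty$ is $Wa$. The limit as $j\to+\infty$ is (5), by Poisson summation for $u\mapsto W_uc(u,\cdot)$. Lemma 2 lets us discard the points outside $[-2U,2U]$ and gives the localization. ∎

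The term with index $l$ in (5) is a packet of frequency $\xi_0+2\pi l/h$. We shall always have $2\pi/h\ge S$. By (2), the terms with frequency at least $3S/2$ in modulus then have negligible sum. If this covers all $l\ne0$, the sweep just multiplies the symbol by
$$m=1-\Gamma/B.$$

For $|\beta|<1$ define
$$\mu(\beta)=\Big(\frac{\pi^2+4\lambda^2}{9\pi^2+4\lambda^2}\Big)^{1/2},\qquad\lambda=\log\tan\frac{\pi(1+\beta)}4 .$$
Then $1/3\le\mu<1$, and $\mu(\beta)\to1$ as $|\beta|\to1$. We call the frequencies $\pm(S+n/\pi)$ *hidden*.

**Lemma 4.** *Fix $\beta$ with $1/2\le|\beta|<1$, and take a packet of frequency $\beta S$ and amplitude $A$. The following hold up to negligible errors, for arbitrary offsets.*

*(i) (Moving.) A block of $O(nS)$ sweeps with $h=S^{-3}$ shifts the centre by either of the vectors $\pm U(1,-\beta)$, provided its first coordinate stays in $[0,U]$. The frequency and $|A|$ are unchanged. The intermediate centres lie on the connecting segment.*

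*(ii) (Damping.) A block of $\nu=O(n)$ increasing sweeps with $h=\pi/(2S)$ multiplies $|A|$ by $\mu(\beta)^\nu$ and preserves the centre and frequency. It preserves the centre, frequency and amplitude of a packet with hidden frequency.*

*(iii) (Copying.) Let $\xi'$ have the sign opposite to $\beta$. Suppose that $\xi'$ is hidden, or that $\xi'=\beta'S$ with $\beta'$ fixed and $1/2\le|\beta'|<1$. One increasing sweep with $h=2\pi/|\xi'-\beta S|$ gives a sum of three packets with the original centre. Two have frequency $\beta S$ and amplitude $O(|A|)$. The third has frequency $\xi'$ and an amplitude of modulus between $C^{-1}|A|/\log n$ and $C|A|$.*

*Proof.* We regard $m$ as a function of $\zeta$. For a small constant $c_0>0$ we have $s\Gamma=\pi+O(e^{-c_0S})$ on the polydisc of radius $c_0S$ about $(\beta S,S)$.

(i) On that polydisc, (4) gives
$$m=-e^{i\varphi(\xi/s)}\big(1+O(1/S)\big),\qquad \varphi(t)=2\arctan\Big(\frac1\pi\log\frac{1+t}{1-t}\Big).$$
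Note that $\varphi'(\beta)>0$. By Cauchy's estimates, on $\mathbf D$,
$$\frac{m(\zeta)}{m(0)}=\exp\Big(\frac{i\varphi'(\beta)}S(\zeta_1-\beta\zeta_2)+O(R^2/S^2)\Big).\tag{6}$$
At the real point $\zeta=0$, formula (3) gives $|B|\ge\Gamma/2$ and
$$1-|m|^2=\frac{\Gamma}{|B|^2}\Big(h+\sum_{l\ne0}\Gamma(\xi+2\pi l/h,s)\Big)=O(hS)=O(S^{-2}).$$
For $\nu=O(nS)$ we therefore have $|m(0)|^\nu=1+o(1)$, and also $\nu R^2/S^2=o(1)$. By (6), $\nu$ increasing sweeps shift the centre by $-\nu\varphi'(\beta)S^{-1}(1,-\beta)$. Decreasing sweeps shift it in the opposite direction, because $\varphi$ is odd. Take $\nu=\lfloor US/\varphi'(\beta)\rfloor$. The remaining discrepancy $O(1/S)$ in the centre is absorbed in the factor $1+o(1)$ of the symbol.

(ii) Formula (4) gives $|m(0)|=\mu(\beta)+O(1/S)$. The gradient bound gives $m=m(0)(1+O(R/S))$ on $\mathbf D$. Raising to the power $\nu=O(n)$ proves the first claim.

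At a hidden frequency, $\varrho\ge n/4$ on $\mathbf D$. By (3), $|sB|\ge\pi/4$ at $\zeta=0$, and $sB$ varies by $O(R/n)=o(1)$ on $\mathbf D$. Moreover $s\Gamma=O(e^{-n+6\pi R})$ there. Hence $m^\nu=1+o(1)$.

(iii) Apart from $\beta S$ and $\xi'$, all frequencies in (5) have modulus at least $3S/2$. Again $\varrho\ge n/4$ on $\mathbf D$, so $sB$ varies by $o(1)$. At $\zeta=0$ we have $C^{-1}\le|sB|\le C\log n$. The lower bound comes from (3), and the upper bound from $|\kappa(jh,s)|\le1/(s\sinh jh)$. Thus $c$ has an amplitude in the stated range. The three packets are $Wa$, $-Wc$ and the term of frequency $\xi'$ in (5). ∎

**Lemma 5.** *For large $N$ there are points $u_1,\dots,u_J\in[-2U,2U]$ and a real $p_0\in H_M$ with $\|p_0\|\le1$ such that the following hold, where $p_j=(I-P_{u_j})p_{j-1}$.*

*(a) $n\le J\le n^{15}$, and $|u_i-u_j|\ge\delta:=n^{-25}$ for $i\ne j$.*

*(b) Every $p_j$ has norm at most $N^{-3}$ outside $T(\rho_0)$, and $p_J$ has norm at most $N^{-3}$ outside $T(N^{-2})$.*

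*(c) $\|p_J\|\ge N^{-1/2-\gamma}$ and $\sup_v\|P_vp_J\|\le C(SN)^{-1/2}\|p_J\|$.*

*(d) Up to a negligible error in $L^2(Q)$, $p_0$ is the restriction of a smooth function on $\mathbf R^2$ that vanishes on $Q\setminus T(1)$ and has derivatives of order $k$ bounded by $C_kN^{\gamma(k+1)}$.*

*Proof.* Let $L=\lceil4/\gamma^2\rceil$ and $\beta_0=1/2$. Choose $\beta_1,\dots,\beta_{L-1}$ successively, with alternating signs and $1/2\le|\beta_g|<1$, so that
$$|\log\mu(\beta_{g+1})|\le\frac{\gamma}{8L}\,|\log\mu(\beta_g)| .\tag{7}$$
These numbers do not depend on $N$.

Start with the packet of frequency $\beta_0S$, centre $(0,-8U)$ and symbol $1$. Its norm is $O(S^{-1/2})$. For $g=0,\dots,L-1$, apply three operations from Lemma 4.

1. Move the centre by $((-1)^gU,-|\beta_g|U)$.
2. Copy the packet to the frequency $\beta_{g+1}S$. For $g=L-1$, copy it instead to the hidden frequency of sign $(-1)^L$.
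3. Apply $\lceil4n/|\log\mu(\beta_g)|\rceil$ damping sweeps.

After the third operation, the two packets of frequency $\beta_gS$ have norm $O(N^{-4})$. We count them as errors from then on, since later projections cannot enlarge them. By (7), damping multiplies the amplitude of the copy by at least $\frac13N^{-\gamma/(2L)}$.

There are $O(n^4)$ sweeps, each with between $n$ and $O(n^{10})$ points. This gives the bounds on $J$, and the total error is $O(N^{-4})$. Choose the offsets successively. Each earlier point excludes a set of offsets of measure at most $2\delta$ modulo $h$. Since $2n^{15}\delta<n^{-9}\le h$, we can achieve (a).

Every centre has $\tau_0\le-8U$. The last one has $\tau_0\le-8U-LU/2\le-8U-2n$. Lemma 3 now gives (b).

The final packet $Wa$ has a hidden frequency and an amplitude with
$$|A|\ge C^{-1}N^{-\gamma/2}(\log n)^{-L}.$$
By (2), $\Gamma\asymp(SN)^{-1}e^{\pi(\zeta_2\pm\zeta_1)}$ on its spectrum. Lemma 1(iii) yields
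$$\|Wa\|\asymp|A|(SN)^{-1/2},\qquad \|P_vWa\|^2\le2\pi\int\Big(\int\Gamma|\hat a|\,d\xi\Big)^2ds\le\frac{C|A|^2}{(SN)^2}.$$
All projections are real operators. Take for $p_0$ the real or the imaginary part of the initial packet, whichever gives the larger $\|p_J\|$. This proves (c).

For (d), multiply the initial function $a(u,\tau)$ by $\chi(u/U)\chi((\tau+8U)/U)$. The change is negligible by Lemma 2. The result is a superposition of smooth ridge functions with $|u|\le2U$, whose profiles are supported in $e^{-10U}\le t_u\le e^{-6U}$. Its derivatives of order $k$ are at most $C_k(SUe^{12U})^{k+1}$, which suffices. ∎

We now pass to the polygon. By the reduction in the Preliminaries we may take $d=2$. After an affine change of variables, $T(1)\subset\Omega\subset\overline Q$, and the central symmetry $\iota$ of $\Omega$ maps $T(1)$ to a disjoint set. For $F\in L^2(Q)$ put
$$F^\pm=F1_{T(1)}\pm(F1_{T(1)})\circ\iota .$$
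Write $\Pi_v$ for the projection in $L^2(\Omega)$ onto the functions of $t_v$. Every $\Pi_\theta$ commutes with $\iota$. Thus even and odd parts evolve separately under any sequence of projections, and their contributions to $\|\Pi_\theta f\|^2$ add.

**Lemma 6.** *Let $0<\rho\le1/2$, and let $\omega$ be the norm of $F$ on $Q\setminus T(\rho)$.*

*(i) If $\rho e^{2|v|}\le1$, then $\Pi_vF^\pm=(P_vF)^\pm+O(\omega)$ and $\|(P_vF)^\pm\|=\sqrt2\|P_vF\|+O(\omega)$.*

*(ii) For every $\theta$,*
$$\|\Pi_\theta F^\pm\|\le\sqrt2\,\|P_vF\|+C\sqrt\rho\,\|F\|+C\omega .$$
*The first term is present only when $\theta$ is parallel to a vector $(e^v,e^{-v})$.*

*Proof.* We may assume that $F$ is supported in $T(\rho)$. In (i), every level segment of $t_v$ in $Q$ that meets $T(\rho)$ lies in $T(1)$, so the two averages coincide.

For (ii), write $F=F'+F''$, where $F'$ is the restriction of $F$ to the level lines whose intersection with $Q$ lies in $T(1)$. Then $\|\Pi_\theta (F')^\pm\|\le\sqrt2\|P_vF\|$, and $F'=0$ for directions not of the stated form. Each remaining line that meets $T(\rho)$ has length at least $1/3$ in $\Omega$ and at most $2\rho$ in $T(\rho)$. The Cauchy–Schwarz inequality on these lines gives $\|\Pi_\theta F''\|^2\le6\rho\|F\|^2$. ∎

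For $\rho=\rho_0$ and large $N$, part (i) applies to all $|v|\le2U+1$.

**Lemma 7.** *There is a real polynomial $f$ of degree at most $N^{44\gamma}$, with $\|f\|\le CJ$, such that on every branch the odd part of $f_J$ is $M^{-1}(p_J^-+e)$ with $\|e\|\le CJ/N$.*

*Proof.* *Step 1: a model in the quadrant.* Put $q=\lceil8/\gamma\rceil$ and $\tau_1=-(5q+9)U$, so that $|\tau_1|\le41\gamma n$. Fix a real Schwartz function $\psi\neq0$ with spectrum in $[-1,1]$. Let $\phi$ be the multiple of
$$\psi\big(M^{1/2}(\tau-\tau_1)\big)\cos M\tau$$
with norm one. Its spectrum lies in $\big||s|-M\big|\le M^{1/2}$, and its norm outside $[\tau_1-1,\tau_1+1]$ is negligible.

For $\alpha,b\in[-1,1]^J$ define
$$A_j=2-j/J,\qquad Y_j=A_jW_{u_j+b_j/M}\,\phi,\qquad v_j=u_j+\alpha_j/M,$$
$$F_0=\sum_jY_j,\qquad g_j=P_{v_j}F_{j-1},\qquad F_j=F_{j-1}-g_j .$$
All these functions have norm at most $2J$, and their profiles have spectrum in the same band. On that band,
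$$|\kappa(\Delta,s)|\le\frac6{M\delta}\qquad\text{for }|\Delta|\ge\delta/3.\tag{8}$$
Write $F_{j-1}=\sum_iX_i$, where $X_i=Y_i-g_i$ for $i<j$ and $X_i=Y_i$ for $i\ge j$. If $u_i$ is nearest to $v$ among $u_1,\dots,u_J$, then (8) gives
$$\|P_vF_{j-1}-P_vX_i\|\le M^{-1/2}.\tag{9}$$

The model stays near the corner. To see this, iterate the identity
$$g_j=P_{v_j}F_0-\sum_{i<j}P_{v_j}g_i$$
$q$ times. By (8), the remainder has norm at most $2J(6J/(M\delta))^q\le2JN^{-4}$. Each of the other terms contains at most $q$ projections, and by Lemma 1(i) each projection enlarges the support in $\tau$ by at most $5U$. Up to negligible errors, these terms are supported in $\tau\le-8U$. Hence, for all $\alpha$, $b$ and $j$,
$$\|F_j\|_{L^2(Q\setminus T(\rho_0))}\le N^{-3}.\tag{10}$$

*Step 2: the choice of $b$.* With the fixed functions $p_j$ of Lemma 5, put
$$\Phi_j(\alpha,b)=\|P_{v_j}F_{j-1}\|^2+M^{-2}\|P_{v_j}p_{j-1}\|^2 .$$
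This depends only on $\alpha_1,\dots,\alpha_j$ and $b$. Let $\Psi(x)=(\sin x/x)^2$. By (9) and the formula for $\kappa$,
$$\Phi_j=A_j^2\Psi(\alpha_j-b_j)+\mathcal E_j,\qquad |\mathcal E_j|\le CM^{-1/2}.$$
By Lemma 1(ii), all third partial derivatives of $\mathcal E_j$ in $\alpha$ are $O(J^2)$. Difference quotients with step $M^{-1/6}$ then show that its first and second partial derivatives in $\alpha$ are at most $\eta:=M^{-1/7}$ in modulus on $[-1/2,1/2]^J$.

We have $\Psi'(0)=0$ and $\Psi''\le-0.4$ on $[-0.6,0.6]$. The equations $\partial_{\alpha_j}\Phi_j(0,b)=0$ read
$$b_j=(\Psi')^{-1}\big(A_j^{-2}\,\partial_{\alpha_j}\mathcal E_j(0,b)\big),\qquad j=1,\dots,J.$$
The right sides define a continuous map of $[-3\eta,3\eta]^J$ into itself. Let $b$ be a fixed point, which exists by Brouwer's theorem.

Suppose $|\alpha_i|\le1/N$ for $i<j$, and regard $\Phi_j$ as a function of $x=\alpha_j$. The derivative bounds give
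$$\Phi_j(x)\le\Phi_j(0)+J\eta|x|/N-x^2/6,\qquad |x|\le1/2.\tag{11}$$

*Step 3: the polynomial.* Multiplying $\phi$ by $\chi(\tau-\tau_1)$ changes $F_0$ negligibly. Together with Lemma 5(d), this shows that $F_0^++M^{-1}p_0^-$ is negligibly close in $L^2(\Omega)$ to a smooth function on $\mathbf R^2$ whose derivatives of order $k$ are at most $C_kN^{43\gamma(k+1)}$. Apply Jackson's theorem on a square containing $\Omega$, with arbitrarily large $k$. We obtain a real polynomial $f$ of degree at most $N^{44\gamma}$ such that
$$\|f-F_0^+-M^{-1}p_0^-\|\ \text{ is negligible.}$$
In particular, $\|f\|\le CJ$.

*Step 4: the greedy choices.* We prove by induction that, on every branch, step $j\le J$ uses $\Pi_{v_j}$ for some $|\alpha_j|\le1/N$.

Assume this for the steps before $j$. By (10) and Lemma 6(i), the even part of $f_{j-1}$ is $F_{j-1}^++O(JN^{-3})$. Write the odd part as $M^{-1}(p_{j-1}^-+e)$. By Lemmas 1(ii), 5(b) and 6(i), each earlier step has added $O(1/N)$ to the error, so $\|e\|\le CJ/N$.

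We first locate the maximizer roughly. Formula (9) and the smallness of $b_j$ give
$$\|P_{u_j}F_{j-1}\|=A_j-o(1/J).$$
Now let $|v-u_j|>1/(2M)$, and let $u_i$ be nearest to $v$. There are three cases.

- If $i<j$, then (9) at step $i$ gives $\|X_i\|\le C|\alpha_i-b_i|+M^{-1/2}=o(1)$.
- If $i>j$, then $\|X_i\|\le A_j-1/J$.
- If $i=j$, then $\|P_vX_j\|\le(1-c_1)A_j$ with an absolute $c_1>0$, because $|\kappa(\Delta,s)|\le|\sin(s\Delta)/(s\Delta)|$.

In all cases $\|P_vF_{j-1}\|\le A_j-1/J+M^{-1/2}$. The odd part has norm $O(1/M)$, and $J\sqrt{\rho_0}=o(1/J)$. By Lemma 6, every maximizer is therefore of the form $v=u_j+x/M$ with $|x|\le1/2$.

For such $v$, Lemma 6(i) gives
$$\tfrac12\|\Pi_vf_{j-1}\|^2=\Phi_j(x)+M^{-2}\big\langle(P_vp_{j-1})^-,e\big\rangle+o(N^{-2}).$$
By Lemma 1(ii), the middle term is Lipschitz in $x$ with constant $O(M^{-2}J/N)$. Compare a maximizer $x$ with $0$ and use (11). We get
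$$x^2/6\le o(1)\,|x|/N+o(N^{-2}),$$
uniformly in $j$ and in the branch. Hence $|x|\le1/N$ for large $N$, and the induction is complete. The same estimate of $e$, applied after step $J$, proves the lemma. ∎

**Proof of the Theorem.** Take $f$ from Lemma 7 and put $z=p_J^-$. Lemma 5(b),(c) and Lemma 6(ii) with $\rho=N^{-2}$ give
$$\|z\|\ge N^{-1/2-\gamma},\qquad \|z\|_D=o(N^{-1/2})\,\|z\| .$$
Let $h_k$ be $M$ times the odd part of $f_{J+k}$. By Lemma 7, $\|h_0-z\|\le CJ/N=o(\|z\|)$. Whichever directions the algorithm selects after step $J$, inequality (1) gives
$$\langle h_{N-J},z\rangle\ge\langle h_0,z\rangle-\sqrt N\,\|h_0\|\,\|z\|_D=(1-o(1))\|z\|^2 .$$
Therefore
$$\|f_N\|\ge M^{-1}\|h_{N-J}\|\ge\tfrac12N^{-1/2-2\gamma}.$$
Since $\|f\|\le Cn^{15}$ and $\gamma=\varepsilon/100$, this proves (a).

For (b), the Markov and Nikolskii inequalities on a convex polygon give $\|f\|_{C^r}\le C_rk^{2r+2}\|f\|$ for polynomials of degree at most $k$, where $k\ge1$. Apply (a) with $\varepsilon/(2r+4)$ in place of $\varepsilon$, and divide $f$ by its $C^r$ norm. ∎

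## Appendix

**Proof of Lemma 1.**

(i) The triangle $\{t_u<t\}\cap Q$ has area $t^2/2$. Hence $W_u$ is an isometry onto the square integrable functions of $t_u$. On the segment $t_v=e^\tau$, the variable $t_u$ is uniformly distributed between $e^{\tau-|\Delta|}$ and $e^{\tau+|\Delta|}$. Averaging gives
$$(W_v^*W_u\phi)(\tau)=\frac1{2\sinh|\Delta|}\int_{\tau-|\Delta|}^{\tau+|\Delta|}\phi(\tau')\,d\tau' ,$$
and this convolution has multiplier $\kappa$.

(ii) Invariance follows from (i). Use the coordinates $x=\frac12e^{\tau-w}$, $y=\frac12e^{\tau+w}$, in which $t_u=e^\tau\cosh(u-w)$ and $dx\,dy=\frac12e^{2\tau}d\tau\,dw$. The Fourier transform of $e^\tau W_u\phi$ in $\tau$ is
$$\hat\phi(s)\cosh(u-w)^{-1+is}.$$
The $k$-th $u$-derivative of the last factor is at most $C_k(1+|s|)^k/\cosh(u-w)$. So $\partial_u^kW_u$ has norm at most $C_kM^k$ on profiles with spectrum in $[-M,M]$. Apply the product rule to $P_u=W_uW_u^*$.

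(iii) The classical integral
$$\int_0^\infty\frac{\sin\lambda t}{\sinh t}\,dt=\frac\pi2\tanh\frac{\pi\lambda}2$$
shows that $\Gamma=\int\kappa(\Delta,s)e^{-i\xi\Delta}d\Delta$. Both identities now follow from (i) and Plancherel's theorem. Estimate (2) follows from
$$\Gamma=\frac{\pi\sinh\pi s}{s(\cosh\pi s+\cosh\pi\xi)} .$$

(iv) Formula (3) is Poisson summation for the even function $\kappa(\cdot,s)$. Expanding $1/\sinh jh$ in a geometric series gives
$$sB=hs+\frac{\Lambda(s-\xi)-\Lambda(-s-\xi)}{2i},$$
where
$$\Lambda(w)=2h\sum_{k\ge0}g_w\big((2k+1)h\big),\qquad g_w(t)=\frac1{e^{t-ihw}-1}.$$
This series is holomorphic when $\operatorname{Re}w\notin(2\pi/h)\mathbf Z$. If $\operatorname{Re}w$ is at distance at least $\varrho\geq1$ from that set, then
$$|g_w'(t)|=\frac1{4|\sinh((t-ihw)/2)|^2}\le\frac C{(t+h\operatorname{Im}w)^2+h^2\varrho^2}.$$
Summing this bound gives $|\Lambda'(w)|\le C/\varrho$. Since $h\le\pi/\varrho$, the gradient estimate follows. Comparing the series with its integral gives
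$$\Lambda(w)=\int_0^\infty g_w(t)\,dt+O(1/\varrho)=-\log(1-e^{ihw})+O(1/\varrho).$$
Finally, for $0<\operatorname{Re}t<2\pi$,
$$\log(1-e^{\pm it})=\log\big(2\sin(t/2)\big)\pm i(t-\pi)/2 .$$
Substituting $t=h(s-\xi)$ and $t=h(s+\xi)$ proves (4). ∎
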